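\documentclass[10pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vs}{\varsigma}
\newcommand{\bvs}{\bar\varsigma}
\newcommand{\half}{\tfrac12}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title{Necessary and Sufficient Conditions for Convergence\\ of the Canonical Primal-Dual Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
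\maketitle

\begin{abstract}
The canonical primal-dual method of Wu, Li and Gao depends on a proximal parameter $\rho_k$ and a vanishing relaxation parameter $\mu_k$. We determine exactly which parameters guarantee convergence to a saddle point. For canonical functions of tame growth, a class that contains all analytic ones, the condition is $\sum\mu_k/\rho_k<\infty$. For arbitrary strictly convex canonical functions it is $\sum\mu_k^{2^{-d}}/\rho_k<\infty$, where $2^{-d}$ is an error bound exponent of the dual matrix inequality. Neither bounded iterates nor a zero duality gap is assumed, and a rate is obtained. The examples that prove necessity also show that the original convergence theorem is false as stated.
\end{abstract}

\noindent\textbf{Subject Class:} 49M37, 65K05, 90C22, 90C26\\
\textbf{Keywords:} Canonical duality, quadratic perturbation, proximal point method, singularity degree, sensor networks.

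\section{Problems and motivations}

We consider the nonconvex problem
\[
(\calP):\quad \min\left\{P(x)=V(\Lambda(x))+\half\la x,Ax\ra-\la x,f\ra\;|\;x\in\R^n\right\},
\]
where $A$ is a symmetric matrix and $f\in\R^n$. The canonical function $V$ and the operator $\Lambda$ are subject to the following conditions.

\begin{assumption}{\em \hfill
\begin{description}
\item[(A1)] $V:\R^m\to\R\cup\{+\infty\}$ is closed and convex. It is strictly convex and differentiable on the interior $\mathcal V_a$ of its domain.
\item[(A2)] $\Lambda_i(x)=\half\la x,A_ix\ra-\la x,b_i\ra+c_i$ with $A_i$ symmetric, $i=1,\dots,m$.
\end{description}}
\end{assumption}
The constants $c_i$ can be absorbed in $V$ and are kept only for convenience.

Canonical duality theory \cite{GaoBook} relaxes $(\calP)$ to a convex-concave saddle point problem whose dual variable $\vs$ obeys a matrix inequality $G(\vs)\succeq0$. To handle a singular $G$ at the solution, Wu, Li and Gao \cite{WLG} add the term $\frac{\rho_k}2\|x-x_k\|^2$ at step $k$ and weaken the constraint to $G(\vs)+\mu_kI\succeq0$. Applications of their method are described in \cite{GRL}. Theorem 4 of \cite{WLG} asserts that the iterates converge to a saddle point if the relaxation is exact (condition (A3) below) and
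\begin{description}
\item[(H1)] $0<\mu_k<\rho_k$, $\rho_k\downarrow0$, $\mu_k\downarrow0$ and $\sum\rho_k=\infty$;
\item[(H2)] for each $x$, the saddle function tends to $-\infty$ as $\|\vs\|\to\infty$;
\item[(H3)] the sequence $\{x_k\}$ is bounded.
\end{description}
Hypothesis (H3) concerns the output of the method, and unbounded runs are reported in \cite{WLG}. Moreover, the proof infers convergence from (H3) and $\sum\rho_k\|x_{k+1}-x_k\|^2<\infty$, which do not imply it. We shall see that the assertion fails for $\rho_k=1/k$, $\mu_k=0.1\rho_k$, a choice used in the experiments of that paper.

Our purpose is to find the exact conditions. Call a schedule $(\rho_k,\mu_k)_{k\ge0}$ \emph{admissible} if
\[
0<\mu_k<\rho_k,\qquad \mu_{k+1}\le\mu_k,\qquad \mu_k\to0,\qquad \sum_k1/\rho_k=\infty .
\]
This is weaker than (H1), since $\rho_k$ may be constant, oscillate or grow. We drop (H2) and (H3), and we replace exactness of the relaxation by its solvability. For an admissible schedule, Theorems \ref{main} and \ref{sharp} give the following answer. The classes of problems are defined in Section 3.

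\begin{center}
\begin{tabular}{ll}
\hline
Class of problems & All runs converge if and only if\\
\hline
least squares, or any $V$ of tame growth & $\sum\mu_k/\rho_k<\infty$\\
any $V$, with $G(\vs)\succ0$ for some $\vs$ & $\sum\mu_k/\rho_k<\infty$\\
any $V$, error bound exponent $2^{-d}$ & $\sum\mu_k^{2^{-d}}/\rho_k<\infty$\\
all problems & $\sum\mu_k^{\gamma}/\rho_k<\infty$ for every $\gamma>0$\\
\hline
\end{tabular}
\end{center}
In the last three lines the condition remains necessary even if only bounded runs are required to converge.

Several earlier works are close to ours. With $\mu_k=0$ the primal iteration becomes the proximal point algorithm \cite{Rock76}, and our rate estimate adapts that of G\"uler \cite{Guler}. For a varying convex objective, convergence is known when suitable errors are summable \cite{ACC,Comb}, or when a suitable approximating path of finite length is given \cite{BC,Com}. We borrow from the last two papers the idea of comparing the iterates with a moving point. Here the path is not assumed, but is constructed from the run. For another nonconvex method with a vanishing parameter, Tao \cite{Tao} proves convergence by a Kurdyka--{\L}ojasiewicz argument, which covers definable data and the schedules $k^{-\beta}$, $1/2<\beta\le1$. Our proof uses no gradient inequality, and neither $V$ nor the schedule has to be definable. Madani et al.\ \cite{Madani} study when a single penalized semidefinite subproblem of a related form is tight. Z\u alinescu \cite{Zal} gives counterexamples to several duality statements of the canonical theory.

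Sections 2 and 3 set up the saddle point problem and a gap function for it. Convergence is proved in Section 4 and necessity in Section 5. Section 6 treats sensor networks, and Section 7 concludes.

\section{Canonical duality theory}

Let $V^*$ be the conjugate of $V$. The total complementary function is
\[
\Xi(x,\vs)=\la\Lambda(x),\vs\ra-V^*(\vs)+\half\la x,Ax\ra-\la x,f\ra .
\]
Its gradient in $x$ is $G(\vs)x-\tau(\vs)$, where $G(\vs)=A+\sum_i\vs_iA_i$ and $\tau(\vs)=f+\sum_i\vs_ib_i$. For a symmetric matrix $Z$ put $\calA Z=(\half\la A_i,Z\ra)_{i=1}^m$ and
\[
\Phi(x,Z)=V(\Lambda(x)+\calA Z)+\half\la A,xx^T+Z\ra-\la x,f\ra .
\]
Then $\Phi(x,0)=P(x)$. Minimizing $\Phi$ over $x$ and $Z\succeq0$ is the usual semidefinite relaxation of $(\calP)$, with matrix variable $xx^T+Z$. The first condition below is the one imposed in \cite{WLG}. We need only the second.
\begin{description}
\item[(A3)] Some solution $x^*$ of $(\calP)$ satisfies $\Lambda(x^*)\in\mathcal V_a$ and $G(\nabla V(\Lambda(x^*)))\succeq0$.
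\item[(A3$'$)] The relaxation has a solution $(x^*,Z^*)$ with $\bar\xi:=\Lambda(x^*)+\calA Z^*\in\mathcal V_a$.
\end{description}
From now on, a \emph{problem} means an instance of $(\calP)$ satisfying (A1), (A2) and (A3$'$).

Write $\bvs=\nabla V(\bar\xi)$, $\bar G=G(\bvs)$ and $p^*=\Xi(x^*,\bvs)$. The first-order conditions at $(x^*,Z^*)$ are
\begin{equation}\label{kkt}
\bar Gx^*=\tau(\bvs),\qquad \bar G\succeq0,\qquad\la\bar G,Z^*\ra=0 .
\end{equation}
Define the nonnegative functions
\[
D(\xi)=V(\xi)-V(\bar\xi)-\la\bvs,\xi-\bar\xi\ra,\qquad Q(x)=\half\la x-x^*,\bar G(x-x^*)\ra .
\]
We have $V(\xi)=D(\xi)+\la\bvs,\xi\ra-V^*(\bvs)$ and $\Xi(x,\bvs)=p^*+Q(x)$. Hence
\begin{equation}\label{ident}
\Phi(x,Z)=p^*+D(\Lambda(x)+\calA Z)+Q(x)+\half\la\bar G,Z\ra .
\end{equation}
This identity uses only (\ref{kkt}), so (\ref{kkt}) is also sufficient for optimality. In particular, (A3) implies (A3$'$) with $Z^*=0$.

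By (A1), the convex function $D$ vanishes only at $\bar\xi$, and $D(\xi)\to0$ forces $\xi\to\bar\xi$. Also $\partial V^*(\bvs)=\{\bar\xi\}$. Thus $V^*$ is finite near $\bvs$ and has gradient $\bar\xi$ at $\bvs$ \cite[Theorem 25.1]{Rock70}.

\section{Saddle-point problem}

For $\mu\ge0$ let $\calS_\mu=\{\vs\in\R^m\;|\;G(\vs)+\mu I\succeq0\}$. The method is meant to solve
\[
(\calS\calP):\quad\min_{x\in\R^n}\max_{\vs\in\calS_0}\Xi(x,\vs).
\]

\subsection{A gap function}

Set $E_\mu(x)=\sup\{\Xi(x,\vs)\;|\;\vs\in\calS_\mu\}-p^*$.

\begin{proposition}\label{gap}\hfill
\begin{description}
\item[1)] $E_\mu$ is nonnegative and nondecreasing in $\mu$, and $E_\mu+\frac\mu2\|\cdot\|^2$ is closed and convex. If $E_0(z)=0$, then $(z,\bvs)$ is a saddle point of $(\calS\calP)$ with value $p^*$.
\item[2)] For $\mu>0$,
\begin{equation}\label{lift}
E_\mu(x)=\min_{Z\succeq0}\left\{D(\Lambda(x)+\calA Z)+Q(x)+\half\la\bar G+\mu I,Z\ra\right\}.
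\end{equation}
In particular, $E_\mu(x^*)\le\frac\mu2\tr Z^*$.
\item[3)] For $\mu>0$, a point $\vs\in\calS_\mu$ maximizes $\Xi(x,\cdot)$ on $\calS_\mu$ if and only if some $Z\succeq0$ satisfies
\begin{equation}\label{mult}
\vs\in\partial V(\Lambda(x)+\calA Z),\qquad\la G(\vs)+\mu I,Z\ra=0 .
\end{equation}
Such a $Z$ attains the minimum in (\ref{lift}).
\end{description}
\end{proposition}

\pf 1) We have $\bvs\in\calS_0$ and $\Xi(x,\bvs)\ge p^*$, and the sets $\calS_\mu$ increase with $\mu$. The function $E_\mu+\frac\mu2\|\cdot\|^2$ is a supremum of convex quadratics. If $E_0(z)=0$, then $\Xi(z,\vs)\le p^*\le\Xi(x,\bvs)$ for all $x$ and all $\vs\in\calS_0$.

2) and 3) Fix $x$ and attach the multiplier $Z/2$ to the constraint $G(\vs)+\mu I\succeq0$. The Lagrange dual function is
\[
\sup_{\vs\in\R^m}\left\{\Xi(x,\vs)+\half\la G(\vs)+\mu I,Z\ra\right\}=\Phi(x,Z)+\tfrac\mu2\tr Z,
\]
and the set of maximizers is $\partial V(\Lambda(x)+\calA Z)$. The point $\bvs$ is strictly feasible and interior to the domain of $V^*$. Both assertions therefore follow from Lagrange duality under Slater's condition and from (\ref{ident}). If $E_\mu(x)=+\infty$, then (\ref{lift}) follows from weak duality. \done

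\subsection{Two classes of problems}

The first class restricts $V$ and the second restricts $G$. The word \emph{definable} refers to an o-minimal expansion of the real field \cite{vdD}. A reader interested in least squares may read ``semialgebraic'' instead. We use three standard facts from \cite{vdD}. Infima over definable families are definable. A definable family of nonempty sets has a definable selection. A definable function on $(0,\infty)$ is monotone near $0$.

\begin{definition}
A problem has \emph{tame growth} if there are a closed ball $\calB$ centered at $\bar\xi$, a definable $g:\calB\to[0,\infty)$ and a constant $\kappa\ge1$ such that $g\le D\le\kappa g$ on $\calB$.
\end{definition}

This holds with $g=D$ if $V$ is semialgebraic or real analytic near $\bar\xi$. It holds with $g$ a multiple of $\|\xi-\bar\xi\|^2$ if $V$ is strongly convex with Lipschitz gradient near $\bar\xi$. In the latter case $V$ need not be definable.

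\begin{definition}
Let $d\ge0$ be an integer. A problem is \emph{of order $d$} if there is a constant $C$ such that
\[
\dist(\vs,\calS_0)\le C\mu^{2^{-d}}\quad\text{whenever }0<\mu\le1,\ \vs\in\calS_\mu,\ \|\vs-\bvs\|\le1 .
\]
\end{definition}

A problem of order $d$ is also of every higher order. If $G(\vs^0)\succ0$ for some $\vs^0$, convex combinations with $\vs^0$ show that the problem is of order $0$.

Every problem has an order, by Sturm's theorem \cite{Sturm}. That theorem concerns an affine space $\mathcal L$ of symmetric $n\times n$ matrices which meets the semidefinite cone. It states that a matrix $X\succeq-\mu I$ in a fixed bounded subset of $\mathcal L$ lies within $O(\mu^{2^{-d}})$ of the intersection, where $d\le n-1$ is the singularity degree. Take $\mathcal L=G(\R^m)$ and apply a linear right inverse of $\vs\mapsto\sum\vs_iA_i$. This shows that the problem is of order $d$.

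\section{Quadratic Perturbation Method}

For $\vs\in\calS_{\mu_k}$ put
\[
\Xi_k(x,\vs)=\Xi(x,\vs)+\tfrac{\rho_k}2\|x-x_k\|^2,\qquad P^d_k(\vs)=\min_x\Xi_k(x,\vs).
\]
We study the method of \cite{WLG} unchanged, with the stopping test omitted.

\begin{algorithm}[Wu, Li and Gao]\label{alg}
Choose $x_0\in\R^n$. For $k=0,1,\dots$ compute
\[
\vs_{k+1}\in\arg\max_{\vs\in\calS_{\mu_k}}P_k^d(\vs),\qquad
x_{k+1}=(G(\vs_{k+1})+\rho_kI)^{-1}(\rho_kx_k+\tau(\vs_{k+1})).
\]
\end{algorithm}

The resulting sequence is called a \emph{run}. Throughout we write
\[
\theta_k=\mu_k/\rho_k\in(0,1),\qquad T_k=\sum_{j=0}^k1/\rho_j,\qquad e_k=E_{\mu_k}(x_{k+1}).
\]

\begin{proposition}\label{step}
Each step is well defined, and $(x_{k+1},\vs_{k+1})$ is a saddle point of $\Xi_k$ on $\R^n\times\calS_{\mu_k}$. Every such saddle point has first component $x_{k+1}$, which is the unique minimizer of $E_{\mu_k}+\frac{\rho_k}2\|\cdot-x_k\|^2$. For all $z\in\R^n$,
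\begin{equation}\label{fejer}
(1-\theta_k)\|x_{k+1}-z\|^2+\|x_{k+1}-x_k\|^2+\frac{2e_k}{\rho_k}\le\|x_k-z\|^2+\frac{2E_{\mu_k}(z)}{\rho_k}.
\end{equation}
For an admissible schedule, $\{e_k\}$ is nonincreasing.
\end{proposition}

\pf The function $P_k^d$ is upper semicontinuous on $\calS_{\mu_k}$ and finite at $\bvs$. On this set,
\[
P_k^d(\vs)\le\Xi_k(x^*,\vs)+\half\la G(\vs)+\mu_kI,Z^*\ra=\la\bar\xi,\vs\ra-V^*(\vs)+\text{const}.
\]
The right side tends to $-\infty$ as $\|\vs\|\to\infty$, because $\bar\xi\in\mathcal V_a$. So a maximizer $\vs_{k+1}$ exists, and $x_{k+1}$ minimizes $\Xi_k(\cdot,\vs_{k+1})$.

Since $G(\vs)+\rho_kI\succ0$ on $\calS_{\mu_k}$, the function $P_k^d$ is the sum of $-V^*$ and a smooth function whose gradient at $\vs_{k+1}$ is $\Lambda(x_{k+1})$. Optimality along segments gives
\[
\la\Lambda(x_{k+1}),\vs-\vs_{k+1}\ra\le V^*(\vs)-V^*(\vs_{k+1})\qquad(\vs\in\calS_{\mu_k}).
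\]
This is the other saddle inequality.

The first component of any saddle point minimizes $E_{\mu_k}+\frac{\rho_k}2\|\cdot-x_k\|^2$. That function is strongly convex with modulus $\rho_k-\mu_k$, which gives uniqueness and (\ref{fejer}). Taking $z=x_k$ yields $e_k\le E_{\mu_k}(x_k)\le e_{k-1}$. \done

\begin{theorem}\label{main}
Assume (A1), (A2) and (A3$'$). Consider any run of Algorithm \ref{alg} with an admissible schedule.
\begin{description}
\item[1)] Suppose that $\sum\theta_k<\infty$, and let $R^2=(\|x_0-x^*\|^2+\tr Z^*)/\prod_{j\ge0}(1-\theta_j)$. Then
\[
\|x_k-x^*\|\le R,\qquad\sum_k\frac{e_k}{\rho_k}\le\frac{R^2}2,\qquad E_0(x_{k+1})\le e_k\le\frac{R^2}{2T_k},\qquad e_k=o(1/T_k).
\]
\item[2)] If $\{x_k\}$ is bounded, then $\vs_k\to\bvs$, and $(z,\bvs)$ is a saddle point of $(\calS\calP)$ for every cluster point $z$ of $\{x_k\}$.
\item[3)] If the problem has tame growth and $\sum\mu_k/\rho_k<\infty$, then $(x_k,\vs_k)$ converges to a saddle point of $(\calS\calP)$.
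\item[4)] The same conclusion holds if the problem is of order $d$ and $\sum\mu_k^{2^{-d}}/\rho_k<\infty$.
\end{description}
\end{theorem}

\pf Put $r_k=\|x_k-x^*\|$ and $\zeta=\tr Z^*$. Inequality (\ref{fejer}) with $z=x^*$ and Proposition \ref{gap} give
\begin{equation}\label{star}
(1-\theta_k)r_{k+1}^2+2e_k/\rho_k\le r_k^2+\theta_k\zeta .
\end{equation}
We also use the elementary fact that a nonnegative sequence converges if its increments are bounded above by a summable sequence.

\medskip\noindent\textbf{1)} Let $\pi_k=\prod_{j<k}(1-\theta_j)$. This sequence decreases to a positive limit. Multiplying (\ref{star}) by $\pi_k$ gives
\[
\pi_{k+1}(r_{k+1}^2+\zeta)+2\pi_ke_k/\rho_k\le\pi_k(r_k^2+\zeta).
\]
Summation proves the first two bounds. Since $e_k$ is nonincreasing, we have $e_kT_k\le\sum_ie_i/\rho_i$, and $e_k(T_k-T_j)\le\sum_{i>j}e_i/\rho_i$ for $k>j$. As $T_k\to\infty$, the other two estimates follow.

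\medskip\noindent\textbf{2)} If $r_k$ is bounded, summing (\ref{star}) gives
\[
2e_kT_k\le r_0^2+C\sum_{j\le k}\mu_j/\rho_j=o(T_k),
\]
because $\mu_j\to0$ and $T_k\to\infty$. Thus $e_k\to0$. By Propositions \ref{gap} and \ref{step}, there is a minimizer $Z_{k+1}$ in (\ref{lift}) at $(\mu_k,x_{k+1})$ such that
\[
\vs_{k+1}\in\partial V(\xi_{k+1}),\qquad \xi_{k+1}:=\Lambda(x_{k+1})+\calA Z_{k+1}.
\]
Since $D(\xi_{k+1})\le e_k$, we get $\xi_k\to\bar\xi$. The gradient of $V$ is continuous on $\mathcal V_a$, so $\vs_k\to\bvs$. Finally, $E_0$ is lower semicontinuous and $0\le E_0(x_{k+1})\le e_k$. Hence $E_0$ vanishes at every cluster point.

\medskip\noindent\textbf{3)} By 1) and 2), it remains to show that the bounded sequence $\{x_k\}$ converges. Let
\[
L=\{z\in\R^n\;|\;\lim_k\|x_k-z\|\text{ exists}\}.
\]
The function $z\mapsto\|x_k-z\|^2-\|z\|^2$ is affine. So $L$ is empty or an affine subspace, as is familiar from the theory of Fej\'er sequences.

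\smallskip\emph{Claim: every compact semialgebraic set $K$ that contains all but finitely many $x_k$ meets $L$.}\smallskip

To prove this, let $\tilde E_\mu(x)$ be the infimum of
\[
g(\Lambda(x)+\calA Z)+Q(x)+\half\la\bar G+\mu I,Z\ra
\]
over all $Z\succeq0$ with $\Lambda(x)+\calA Z\in\calB$. This is a definable function of $(\mu,x)$ with values in $[0,\infty]$. By (\ref{lift}), $E_\mu\le\kappa\tilde E_\mu$.

For large $k$ we have $x_{k+1}\in K$ and $\xi_{k+1}\in\calB$. Using $Z_{k+1}$ and $g\le D$, we obtain $\inf_K\tilde E_{\mu_k}\le e_k$. The constraints on $Z$ do not involve $\mu$, so $\inf_K\tilde E_\mu$ is finite for every $\mu>0$. Choose a definable map $\mu\mapsto z(\mu)\in K$ with
\[
\tilde E_\mu(z(\mu))\le\inf_K\tilde E_\mu+\mu,
\]
and set $z_k=z(\mu_k)$. Then $E_{\mu_k}(z_k)\le\kappa(e_k+\mu_k)$ for large $k$.

Each coordinate of $z(\mu)$ is bounded and monotone near $0$, and $\mu_k$ is monotone. Therefore $\sum\|z_{k+1}-z_k\|<\infty$, and $z_k$ tends to some $z_\infty\in K$. Apply (\ref{fejer}) with $z=z_k$. All points involved stay in a bounded set, so for large $k$
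\[
\|x_{k+1}-z_{k+1}\|^2\le\|x_k-z_k\|^2+C\left(\theta_k+e_k/\rho_k+\|z_{k+1}-z_k\|\right).
\]
The error term is summable by 1). Thus $\|x_k-z_k\|$ converges, and $z_\infty\in L$. The claim is proved.

Taking a large ball for $K$ shows that $L\ne\emptyset$. Suppose that $\dist(x_k,L)\ge\delta>0$ for all large $k$. Since $L$ is affine, the set
\[
K=\{z\;|\;\|z-x^*\|\le R,\ \dist(z,L)\ge\delta\}
\]
is compact and semialgebraic. It contains a tail of the run and misses $L$, contrary to the claim. Hence some cluster point $z$ lies in $L$. The limit of $\|x_k-z\|$ then exists and must be $0$.

\medskip\noindent\textbf{4)} The hypothesis implies $\sum\theta_k<\infty$. By 1) and 2), there is a cluster point $z$, and $(z,\bvs)$ is a saddle point. Write
\[
\chi(\vs):=\Xi(z,\vs)-p^*=\ell(\vs)-D^*(\vs),
\]
where
\[
\ell(\vs)=\la\Lambda(z)-\bar\xi,\vs-\bvs\ra,\qquad D^*(\vs)=V^*(\vs)-V^*(\bvs)-\la\bar\xi,\vs-\bvs\ra .
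\]
The point $\bvs$ maximizes $\chi$ on $\calS_0$ and $\nabla D^*(\bvs)=0$, so $\ell\le0$ on $\calS_0$. Also $D^*(\vs)>0$ for $\vs\ne\bvs$, because $\partial V(\bar\xi)=\{\bvs\}$. Consequently the nested compact sets
\[
\{\vs\in\calS_\mu\;|\;\|\vs-\bvs\|=1,\ \chi(\vs)\ge0\},\qquad\mu>0,
\]
have empty intersection. They are therefore empty for small $\mu$. For such $\mu$, concavity and $\chi(\bvs)=0$ show that $\chi(\vs)<0$ whenever $\vs\in\calS_\mu$ and $\|\vs-\bvs\|\ge1$. At the other points of $\calS_\mu$,
\[
\chi(\vs)\le\ell(\vs)\le\|\Lambda(z)-\bar\xi\|\dist(\vs,\calS_0)\le C\mu^{2^{-d}}.
\]
Thus $E_\mu(z)\le C\mu^{2^{-d}}$ for small $\mu$. By (\ref{fejer}), $\|x_k-z\|$ converges, and its limit is $0$. \done

\begin{remark}{\em
If $\nabla V$ is Lipschitz near $\bar\xi$, then $\|\nabla D\|^2\le CD$ near $\bar\xi$. Part 1) then gives the dual rate $\|\vs_{k+1}-\bvs\|=o(T_k^{-1/2})$.}
\end{remark}

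A saddle point need not solve $(\calP)$. For $P(x)=(x^2-1)^2$, the run from $x_0=0$ stays at $0$. The next result shows that summable schedules still allow local convergence to global minimizers, isolated or not. It may be compared with the one-step result in \cite[Theorem 2]{Madani}, which assumes linearly independent constraint gradients.

\begin{proposition}\label{local}
Assume (A3) and put $\delta(x)=\dist(x,\arg\min P)$. Suppose that $V$ is strongly convex with Lipschitz gradient near $\bar\xi$, and that $P-p^*\ge c\,\delta^2$ near $x^*$ for some $c>0$. Then there is $\varepsilon>0$ with the following property. If $\rho_k\le\varepsilon$ and $\theta_{k+1}\ge\theta_k/2$ for all $k$, and $\|x_0-x^*\|\le\varepsilon\theta_0$, then $x_k$ converges to a global minimizer. If also $\rho_k\to0$, then $\delta(x_{k+1})=o(\delta(x_k))$.
\end{proposition}

\pf Let $x$ lie in a small ball about $x^*$, and put $s=\|\Lambda(x)-\bar\xi\|$. By (\ref{ident}), $s^2+Q(x)\ge c_1\delta(x)^2$. For any $Z\succeq0$, either $\|\calA Z\|\ge s/2$ or $\|\Lambda(x)+\calA Z-\bar\xi\|\ge s/2$. Hence (\ref{lift}) gives
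\[
E_\mu(x)\ge Q(x)+c_2\min\{s^2,\mu s\}\ge c_3\min\{\delta(x)^2,\mu\delta(x)\},
\]
with positive constants independent of $\mu$.

Write $\delta_k=\delta(x_k)$, and use (\ref{fejer}) with $z$ a global minimizer nearest to $x_k$. Since $E_{\mu_k}(z)=0$, we obtain $\|x_{k+1}-x_k\|\le\delta_k$ and $2e_k\le\rho_k\delta_k^2$. If $x_{k+1}$ lies in the ball, it follows that
\[
\delta_{k+1}\le\max\left\{\sqrt{\rho_k/(2c_3)},\ \delta_k/(2c_3\theta_k)\right\}\delta_k .
\]
For small $\varepsilon$, induction gives $\|x_{k+1}-x^*\|\le3\varepsilon$, $\delta_{k+1}\le\delta_k/4$ and $\delta_k/\theta_k\le2^{-k}\varepsilon$. Both assertions follow. \done

\section{Examples and necessity of the conditions}

\begin{theorem}\label{sharp}
Fix an admissible schedule.
\begin{description}
\item[1)] If $\sum\mu_k/\rho_k=\infty$, some least squares problem in three variables has an unbounded run.
\item[2)] If $\sum\mu_k/\rho_k=\infty$, some problem with $n=m=3$, and with $G(\vs)\succ0$ for some $\vs$, has a bounded run that does not converge. If $\sum\mu_k^2/\rho_k=\infty$, then $V$ can be taken strongly convex with Lipschitz gradient.
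\item[3)] If $\sum\mu_k^{2^{-d}}/\rho_k=\infty$, some problem of order $d$ has a bounded run that does not converge.
\end{description}
In all these problems $V$ is finite on $\R^m$, so (H2) holds. They also satisfy (A3).
\end{theorem}

Together with Theorem \ref{main} and Sturm's theorem, this proves the table in Section 1. In particular, for a schedule satisfying (H1), the assertion of \cite[Theorem 4]{WLG} is true if and only if $\sum\mu_k^\gamma/\rho_k<\infty$ for every $\gamma>0$. In that case (H2) and (H3) are superfluous. If (H1) holds and $\mu_k/\rho_k$ is constant, then $\sum\mu_k^2/\rho_k=\infty$, so the assertion fails even for a smooth and strongly convex $V$.

The three parts are proved in the subsections below. When describing one step, we omit the index $k$ and mark the new iterate by $+$.

\subsection{An unbounded run}

Assume $\sum\theta_k=\infty$. Let $c=1+\mu_0$, $x=(u,v,y)$, $A=0$, $f=0$, and
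\[
V(\xi)=\half\|\xi\|^2,\qquad\Lambda(x)=(uv-c,\ \half y^2-u-c).
\]
The map $\Lambda$ has zeros, so (A3) holds with $\bvs=0$. Here $\calS_\mu=\{(a,b)\;|\;|a|\le\mu,\ b\ge-\mu\}$. Start at $(1,1,0)$. We show that each step preserves
\begin{equation}\label{region}
y=0,\qquad u>0,\qquad v\ge1,\qquad1\le uv\le c .
\end{equation}

Try $\vs=(-\rho s,-\mu)$ with $0\le s\le\theta$. The minimizer of $\Xi_k(\cdot,\vs)$ satisfies $y^+=0$ and
\begin{equation}\label{uv}
u^+=u+sv^+-\theta,\qquad v^+=v+su^+ .
\end{equation}
Thus $u^+=(u+sv-\theta)/(1-s^2)$. Let $s_*=\max\{0,(\theta-u)/v\}<\theta$. For $s\in[s_*,\theta]$ we have $u^+\ge0$ and $v^+\ge v$. Since $-u^+-c\le-\mu$, the choice $b=-\mu$ is then optimal for $\Xi(x^+,\cdot)$.

Put $h(s)=u^+v^+-c+\rho s$. If $u\le\theta$, then $h(s_*)=-c+\rho s_*<0$. Otherwise $h(s_*)=(u-\theta)v-c<0$. By continuity, one of two cases occurs.
\begin{itemize}
\item $h(s)=0$ for some $s\in(s_*,\theta]$. Then $a=-\rho s$ is the unconstrained maximizer, and $u^+v^+=c-\rho s\in[1,c]$.
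\item $h(\theta)<0$. Take $s=\theta$. Then $a=-\mu$ is the constrained maximizer, and $u^+=u+\theta(v^+-1)\ge u$. So $1\le u^+v^+<c$.
\end{itemize}
In either case we have a saddle point of $\Xi_k$. By Proposition \ref{step} it gives the next iterate, and (\ref{region}) is preserved.

Suppose that the nondecreasing sequence $v_k$ is bounded by $M$. Then $u_k\ge1/M$, and the second equation in (\ref{uv}) gives $\sum s_k<\infty$. The first equation gives
\[
u_k\le1+M\sum_{j<k}s_j-\sum_{j<k}\theta_j\to-\infty,
\]
a contradiction. Hence $v_k\to\infty$, which proves part 1). \done

\subsection{An oscillating run under Slater's condition}

Again assume $\sum\theta_k=\infty$. Let $c=1+\mu_0$, $x=(w,y,z)$, $A=0$, $f=0$, and let $\Lambda$ have the components
\[
\Lambda_0=w^2+\half y^2-c,\qquad\Lambda_\pm=\pm(w-yz)+\tfrac14-\half z^2 .
\]
Below we choose odd increasing homeomorphisms $\psi_\pm$ of $\R$ with $\psi_\pm(\mu_0)\le1/40$. Define $V$ by
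\[
V^*(a,s_+,s_-)=\half a^2+\int_0^{s_+}\psi_+(t)\,dt+\int_0^{s_-}\psi_-(t)\,dt .
\]
Then $V$ is finite, differentiable and strictly convex, with minimum at $0$. The map $\Lambda$ vanishes when $z^2=1/2$, $y^2=c$ and $w=yz$, so (A3) holds. Also $G(1,-1,-1)\succ0$.

\medskip\noindent\textbf{1) One step.} Suppose that $x=(w,0,0)$ with $|w|\le1/4$. For $|\lambda|\le1/3$, let $\vs$ have the components
\[
a=-\mu/2,\qquad s_\pm=\mu\left(\half-\lambda^2\pm\lambda/2\right)\in[\mu/5,\mu].
\]
The quadratic form of $\half(G(\vs)+\mu I)$ is $\mu(y/2-\lambda z)^2$, so $\vs\in\calS_\mu$. Abbreviate $\psi_\pm=\psi_\pm(s_\pm)$ and put
\[
\sigma=2(\psi_++\psi_-)\in(0,\tfrac1{10}],\qquad q=\frac{\psi_+-\psi_-}{4(\psi_++\psi_-)}\in(-\tfrac14,\tfrac14).
\]
These are continuous functions of $\lambda$, and $|\sigma(q-\lambda)|<1/12$. By the intermediate value theorem, we can choose $\lambda$ so that
\[
w=\lambda+(1-\theta)\sigma(q-\lambda).
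\]

We claim that the next iterate is $x^+=(w^+,0,0)$ with $w^+=\lambda+\sigma(q-\lambda)$. The equation $\nabla_x\Xi_k(x^+,\vs)=0$ reduces to $-\mu w^++\mu\lambda+\rho(w^+-w)=0$, which holds. To verify (\ref{mult}), take
\[
Z=\alpha\,(1,0,0)^T(1,0,0)+\beta\,(0,2\lambda,1)^T(0,2\lambda,1),
\]
where $\beta=(1-\sigma)/2$ and $\alpha=c-\mu/2-(w^+)^2-2\lambda^2\beta$. Both numbers are positive, since $|w^+|\le1/3$. We have $(G(\vs)+\mu I)Z=0$. The components of $\Lambda(x^+)+\calA Z$ are $-\mu/2$ and
\[
\pm(w^+-2\lambda\beta)+\tfrac14-\tfrac\beta2=\pm\sigma q+\tfrac\sigma4=\psi_\pm .
\]
This vector equals $\nabla V^*(\vs)$, so (\ref{mult}) holds and the claim follows. Eliminating $\lambda-q$ gives
\begin{equation}\label{avg}
w^+=(1-t)w+tq,\qquad t=\frac{\theta\sigma}{1-\sigma+\theta\sigma}\in[\theta\sigma,1).
\end{equation}
In particular, the run from $x_0=0$ satisfies $|w_k|\le1/4$ for all $k$.

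\medskip\noindent\textbf{2) Choice of $\psi_\pm$.} Choose successive finite intervals of indices $I_1,I_2,\dots$, and let
\[
J_j=\Big[\tfrac15\min_{k\in I_j}\mu_k,\ \max_{k\in I_j}\mu_k\Big].
\]
Since $\mu_k\to0$, we can make each $I_j$ as long as we wish and then start $I_{j+1}$ so late that $30\max J_{j+1}\le\min J_j$. On $J_j$, call $\psi_+$ the leading function if $j$ is odd, and $\psi_-$ if $j$ is even.

In general, let $\epsilon_j=10^{-j-2}$ and require $\epsilon_j\sum_{I_j}\theta_k\ge1$. On $J_j$, let the leading function take values in $[3\epsilon_j,4\epsilon_j]$ and the other in $[\epsilon_j/2,\epsilon_j]$. Such homeomorphisms exist because $4\epsilon_{j+1}<\epsilon_j/2$.

If $\sum\theta_k\mu_k=\infty$, we instead let $\epsilon=1/(600\mu_0)$ and require $\epsilon\sum_{I_j}\theta_k\mu_k\ge1$. On $J_j$, let the leading function be $15\epsilon s$ and the other $\epsilon s$. Keep the formulas of $J_1$ to its right, and interpolate linearly in the gaps. All slopes lie in $[\epsilon/2,16\epsilon]$, so $V$ is strongly convex with Lipschitz gradient.

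\medskip\noindent\textbf{3) Divergence.} In both constructions, the leading value is at least three times the other at each step $k\in I_j$. So $q_k\ge1/8$ for odd $j$ and $q_k\le-1/8$ for even $j$. Moreover, $\sum_{I_j}t_k\ge\sum_{I_j}\theta_k\sigma_k\ge6$. By (\ref{avg}), each odd block ends with
\[
w\ge\tfrac18-\tfrac38e^{-6}>\tfrac1{10},
\]
and each even block ends with $w<-1/10$. This proves part 2). \done

\subsection{A rotating run in a problem of order $d$}

To prove part 3), we may replace $d$ by the least nonnegative integer for which the series diverges. The case $d=0$ is part 2). So let $d\ge1$ and $\gamma=2^{-d}$, and assume
\begin{equation}\label{window}
\sum_k\mu_k^{2\gamma}/\rho_k<\infty,\qquad\sum_k\mu_k^{\gamma}/\rho_k=\infty .
\end{equation}
We make the run imitate projections onto slowly turning lines. This classical device also underlies Hundal's example \cite{Hundal}. The chain of variables $z_i$ below is modeled on Sturm's example for the exponent $2^{-d}$ \cite{Sturm}.

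\medskip\noindent\textbf{1) The problem.} Let $(v_j,\nu_j)_{j\ge1}$ be orthonormal frames of $\R^2$, where frame $j+1$ is frame $j$ rotated counterclockwise by $a_j=1/(10j)$. Both $v_j$ and $\nu_j$ accumulate at every unit vector. For $\delta>0$ put
\[
\omega_\delta(t)=\sqrt{\delta^2+r^2}-\delta+r^2,\qquad r=\max\{|t|-\delta,0\}.
\]
This function is convex, nonnegative and $C^1$. It vanishes on $[-\delta,\delta]$ and is not affine on any interval longer than $2\delta$. It satisfies
\[
|t|-2\delta\le\omega_\delta(t)\le|t|+t^2,\qquad|\omega_\delta'(t)|\le1+2|t| .
\]
Let $\epsilon_0=\delta_0=1$. Positive numbers $\epsilon_j\le\epsilon_{j-1}/2$ and $\delta_j\le\delta_{j-1}/2$ will be fixed in step 4. For symmetric $2\times2$ matrices $Y$, define
\[
U(Y)=\sum_{j\ge1}\epsilon_j\,\omega_{\delta_j}(\la\nu_j,Y\nu_j\ra).
\]
Then $U$ is $C^1$ and $U\ge U(0)=0$. It is strictly convex, because $Y\ne Y'$ implies $|\la\nu_j,(Y-Y')\nu_j\ra|>2\delta_j$ for some $j$.

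For $x=(w,y,z,p)\in\R^2\times\R^2\times\R^d\times\R^{d-1}$, let
\[
P(x)=U(yy^T)+\|w-z_1y\|^2+\sum_{i<d}(z_i^2-z_{i+1}p_i)^2+\|p\|^2 .
\]
Here $\Lambda(x)=(yy^T,\,w-z_1y,\,(z_i^2-z_{i+1}p_i)_{i<d})$ and $V(Y,\xi',\xi'')=U(Y)+\|\xi'\|^2+\|\xi''\|^2$, while $\half\la x,Ax\ra=\|p\|^2$ and $f=0$. Condition (A3) holds with $x^*=0$ and $\bvs=0$.

\medskip\noindent\textbf{2) The order.} For $\vs=(B,b,t)$,
\[
\half\la x,G(\vs)x\ra=\la y,By\ra-z_1\la b,y\ra+\sum_{i<d}t_i(z_i^2-z_{i+1}p_i)+\|p\|^2 .
\]
Suppose that $\vs\in\calS_\mu$, $\|\vs\|\le1$ and $\mu\le1$, and set $t_d=0$. The principal submatrices of $G(\vs)+\mu I$ give
\[
t_i^2\le6(t_{i+1}+\mu/2),\qquad b_l^2\le6(t_1+\mu/2),\qquad B+\tfrac\mu2I\succeq0 .
\]
Downward induction on $i$ yields $\|t\|+\|b\|=O(\mu^\gamma)$. Since $(B+\frac\mu2I,0,0)\in\calS_0$, the problem is of order $d$.

\medskip\noindent\textbf{3) Two estimates.} Write $E_\mu(w)$ for $E_\mu(w,0,0,0)$. For $0<\mu\le\mu_0$ we show that
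\begin{align}
E_\mu(u)&\le M_j\mu^{2\gamma}+4\epsilon_{j+1}&&(u\in\R v_j,\ \|u\|\le2),\label{up}\\
E_\mu(w)&\ge\epsilon_j\left(c\mu^\gamma\la\nu_j,w\ra^2-2\delta_j\right)&&(\|w\|\le1).\label{low}
\end{align}
Here $c\in(0,1]$ depends only on $d$ and $\mu_0$, and $M_j$ depends only on $d$, $\mu_0$ and $\delta_{j-1}$.

For (\ref{up}), let $\eta=\half\sqrt{\delta_{j-1}}$. In (\ref{lift}) take $Z=\hat x\hat x^T$ with $\hat x=(0,\eta u,z,p)$, where
\[
z_1=1/\eta,\qquad p_i=\mu^\gamma,\qquad z_{i+1}=z_i^2/\mu^\gamma .
\]
The residuals $\xi'$ and $\xi''$ vanish. We have $\mu z_i^2=\eta^{-2^i}\mu^{2\gamma+1-2^{i-d}}$, so $\|p\|^2+\frac\mu2\tr Z\le M_j\mu^{2\gamma}$. In $U(\eta^2uu^T)$, all arguments lie in $[0,\delta_{j-1}]$, and the $j$th is zero. Thus the first $j$ terms vanish, and the rest sum to at most $2\sum_{i>j}\epsilon_i\le4\epsilon_{j+1}$.

For (\ref{low}), put $\Theta=E_\mu(w)+2\epsilon_j\delta_j$. There is nothing to prove if $\Theta>\mu^\gamma$, so assume $\Theta\le\mu^\gamma$. Write a minimizer $Z$ in (\ref{lift}) as the Gram matrix of vectors $\mathbf w_l,\mathbf y_l,\mathbf z_i,\mathbf p_i$, and let $\mathbf y=\sum_l(\nu_j)_l\mathbf y_l$. Every term of the cost is nonnegative, so
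\begin{gather*}
\epsilon_j\|\mathbf y\|^2\le\Theta,\qquad|\la\nu_j,w\ra-\la\mathbf z_1,\mathbf y\ra|\le\sqrt\Theta,\qquad\mu\|\mathbf z_d\|^2\le2\Theta,\\
\|\mathbf z_i\|^2\le\sqrt\Theta+\|\mathbf z_{i+1}\|\,\|\mathbf p_i\|\le\sqrt\Theta\,(1+\|\mathbf z_{i+1}\|)\qquad(i<d).
\end{gather*}
Downward induction from $i=d$ gives $\|\mathbf z_i\|^2\le C\mu^{-(2^i-1)\gamma}$. Therefore
\[
|\la\nu_j,w\ra|\le\sqrt\Theta+\|\mathbf z_1\|\sqrt{\Theta/\epsilon_j}\le C'\sqrt{\Theta/(\epsilon_j\mu^\gamma)},
\]
where $C$ and $C'$ depend only on $d$ and $\mu_0$. This is (\ref{low}).

\medskip\noindent\textbf{4) The parameters.} Let $N_0=0$. For $j=1,2,\dots$ choose, in this order, an integer $K_j>N_{j-1}$, the number $\epsilon_j$, an integer $N_j>K_j$ and the number $\delta_j$, so that
\begin{gather*}
4M_j\sum_{k\ge K_j}\mu_k^{2\gamma}/\rho_k\le a_j^2,\qquad16\epsilon_jT_{K_j}\le a_j^2,\\
c\,\epsilon_ja_j^2\sum_{K_j\le k<N_j}\mu_k^\gamma/\rho_k\ge2,\qquad4\delta_jT_{N_j}\le1 .
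\end{gather*}
This is possible by (\ref{window}). With $\phi_k=2E_{\mu_k}/\rho_k$, estimate (\ref{up}) gives
\begin{equation}\label{phase}
\sum_{K_j\le k<K_{j+1}}\phi_k(u)\le a_j^2\qquad(u\in\R v_j,\ \|u\|\le2).
\end{equation}

\medskip\noindent\textbf{5) The run.} The function $\Xi$ is invariant under $(y,z,p)\mapsto-(y,z,p)$. By uniqueness in Proposition \ref{step}, a run that starts with these coordinates zero keeps them zero. On that subspace $\Xi$ is affine in $w$, so $\phi_k$ is a finite convex function of $w$. The point $w_{k+1}$ minimizes $\phi_k+\|\cdot-w_k\|^2$, whence
\begin{equation}\label{plane}
\|w_{k+1}-u\|^2+\phi_k(w_{k+1})\le\|w_k-u\|^2+\phi_k(u)\qquad(u\in\R^2).
\end{equation}
The proximal map of a finite convex function is onto. We can therefore choose $w_0$ so that $w_{K_1}=v_1$. Since $\phi_k(0)=0$, inequality (\ref{plane}) gives
\[
\|w_k\|\le1\quad(k\ge K_1),\qquad\sum_{k\ge K_1}\phi_k(w_{k+1})\le1 .
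\]

For each $j$ there is an index $l\in(K_j,N_j]$ with $|\la\nu_j,w_l\ra|\le a_j$. Otherwise (\ref{low}) and step 4 would make the last sum at least $4-1=3$. Let $u$ be the projection of $w_l$ onto $\R v_j$, and sum (\ref{plane}) over $l\le k<K_{j+1}$. By (\ref{phase}),
\begin{equation}\label{near}
|\la\nu_j,w_{K_{j+1}}\ra|\le\sqrt2\,a_j .
\end{equation}

Put $s_j=\la v_j,w_{K_j}\ra$, $h_j=\la\nu_j,w_{K_j}\ra$ and $s_j'=\la v_j,w_{K_{j+1}}\ra$. Summing (\ref{plane}) over $K_j\le k<K_{j+1}$ with $u=2v_j$ gives
\[
(2-s_j')^2\le(2-s_j)^2+h_j^2+a_j^2 .
\]
As $s_j,s_j'\le1$, it follows that $s_j'\ge s_j-\half(h_j^2+a_j^2)$. Rotating the frame by $a_j$ and using (\ref{near}), we get
\[
|h_{j+1}|\le3a_j,\qquad s_{j+1}\ge s_j'-2a_j^2 .
\]
Since $s_1=1$ and $h_1=0$, we conclude that $s_j\ge1-7\sum_ia_i^2>1/2$ for all $j$. A limit $\bar w$ of $w_k$ would thus satisfy $\la v,\bar w\ra\ge1/2$ for every unit vector $v$, which is impossible. The proof of Theorem \ref{sharp} is complete. \done

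\begin{remark}{\em
The three runs start on a subspace fixed by a symmetry of the problem. Theorem \ref{sharp} concerns guarantees for every initial point, and makes no claim about random initial points.}
\end{remark}

\section{Applications to Sensor Networks}

Let $x^1,\dots,x^N$ be unknown sensor positions and let $a^l$ be anchors. Given measured distances $d_{ij}$ and $d'_{il}$ on edge sets $N_x$ and $N_a$, the model of \cite{WLG} is
\[
P(x)=\sum_{(i,j)\in N_x}\left(\|x^i-x^j\|^2-d_{ij}^2\right)^2+\sum_{(i,l)\in N_a}\left(\|x^i-a^l\|^2-(d'_{il})^2\right)^2 .
\]
Here $\Lambda$ is the vector of residuals and $V(\xi)=\|\xi\|^2$. Suppose that each sensor is joined to an anchor by a path. Then $G(\mathbf1)\succ0$ for $\mathbf1=(1,\dots,1)$. The Fenchel inequality gives
\[
\Phi(x,Z)\ge\Xi(x,\mathbf1)+\half\la G(\mathbf1),Z\ra,
\]
so $\Phi$ is coercive on $\{Z\succeq0\}$. Thus (A3$'$) holds for arbitrary noisy measurements, whether or not the relaxation is exact.

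Take, for instance, $\rho_k=1/(k+1)$ and $\mu_k=0.1/(k+1)^3$. By Theorem \ref{main}, the method converges to a saddle point from every initial point, with
\[
e_k=o(k^{-2}),\qquad\|\vs_k-\bvs\|=o(k^{-1}).
\]

For exact measurements, (A3) holds at the true configuration. Outside a null set of configurations, the Jacobian of $\Lambda$ has its largest possible rank, and hence locally constant rank. The constant rank theorem then gives the quadratic growth required in Proposition \ref{local}. Under the conditions of that proposition, the run converges to a placement that satisfies all distance equations, even if the network is not rigid.

\section{Conclusion}

We have characterized the admissible schedules for which the canonical primal-dual method always converges. Summability of $\mu_k/\rho_k$ is the exact condition for bounded runs. It is also the exact condition for convergence under tame growth or under Slater's condition. For a general canonical function, the error bound exponent of the dual matrix inequality enters, and its power cannot be improved. For any other admissible schedule, a bounded run still has a convergent dual sequence and only saddle points as cluster points, but its primal sequence may oscillate. Whether the limit solves the nonconvex problem is a separate question, which we have answered only locally.

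\end{document}
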